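\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathbf X}
\newcommand{\Leb}{\mathcal L^N}
\newcommand{\sph}{\mathbb S^{N-1}}
\newcommand{\rT}{\mathrm T}
\newcommand{\rN}{\mathrm N}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\spn}{span}
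\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Distributions of arbitrary order]{Tangential and normal parts of distributions of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bouchitt\'e, Buttazzo and De Pascale split a first order distribution into a limit of measures, for the Kantorovich norm, and the divergence of a normal measure. We extend their decomposition and distance formula to every order $k$, and we replace the additivity of the norm, which fails, by optimal inequalities. The tangent spaces of all orders to a measure form a polynomial ideal, and every proper homogeneous ideal occurs once enough variables are added. For the Zolotarev norm in $\R^N$, the least norm of a projection onto the closure of the measures has the exact order $N^{(k-1)/2}$. It equals one if and only if $k=1$, $N=1$ or $k=N=2$.
\end{abstract}
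\maketitle

\section{Introduction}

The Kantorovich norm of a balanced measure is computed by testing it against functions with bounded gradient. A bound on the derivatives of order $k$ leads instead to the ideal metrics of Zolotarev \cite{Z} and, for $k=2$, to the second order Beckmann problem \cite{BB}. Measures are not complete for any of these norms, whose natural domain is a space of distributions.

Throughout, $\Omega\subset\R^N$ is convex and compact, with the origin in its interior. We write $S_k$, $k\ge1$, for the space of symmetric $k$-tensors on $\R^N$, with Euclidean product $p\cdot q$ and norm $|p|$. Given any norm $\|\cdot\|$ on $S_k$, with dual norm $\|\cdot\|_*$, and a compactly supported distribution $f$, we set
\begin{equation}\label{defW}
\W_k(f):=\sup\Big\{\langle f,u\rangle:\ u\in C^\infty(\R^N),\ \max_\Omega\|D^ku\|_*\le1\Big\}.
\end{equation}
Let $\X_k=\X_k(\Omega)$ be the space of those $f$ for which $\W_k(f)<\infty$, and let $\X_k^\sharp$ be the closure of the measures it contains. Two norms on $S_k$ are of special interest. One is the Euclidean norm. The other is the nuclear norm $\|\cdot\|_\pi$, dual to
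$$\|q\|_{\op}:=\max_{|\xi|=1}|q\cdot\xi^{\otimes k}|,$$
for which $\W_k$ is the \emph{Zolotarev norm} relative to $\Omega$. When $k=1$ both give the Kantorovich norm.

Our subject is the position of $\X_k^\sharp$ inside $\X_k$. Most of the earlier work concerns $k=1$.

\medskip
$\bullet$ Bouchitt\'e, Champion and Jimenez \cite{BCJ} described $\X_1^\sharp$ as the set of divergences of tangential measures. The underlying tangent space is studied further by Arroyo-Rabasa, Aussedat and Bouchitt\'e \cite{AAB}, who show that it agrees with the decomposability bundle of Alberti and Marchese.

\medskip
$\bullet$ The main theorem of Bouchitt\'e, Buttazzo and De Pascale \cite[Theorem 4.2]{BBD} makes three assertions. The distance from $f=-\operatorname{div}\nu$ to $\X_1^\sharp$ is the mass of the normal part of $\nu$. There is a unique splitting $f=f_\rT+f_\rN$ into an element of $\X_1^\sharp$ and the divergence of a normal measure. Finally,
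\begin{equation}\label{additive}
\W_1(f)=\W_1(f_\rT)+\W_1(f_\rN).
\end{equation}

\medskip
$\bullet$ The space $\X_1^\sharp$ is the Lipschitz-free space over $\Omega$. C\'uth, Kalenda and Kaplick\'y \cite{CKK} proved that the free space over Euclidean $\R^N$ is $1$-complemented in its bidual, and C\'uth and Kalenda \cite{CK} extended this to open convex subsets of $\ell_2$. For other norms on $\R^N$ the constant is governed by the projection constants of the subspaces of $\R^N$: the upper bound is in \cite{BG2} and the lower bound in \cite[Theorem D]{CK}. By \cite{BG1}, the free space over a Banach space of dimension at least two is not an $L$-summand of its bidual.

\medskip
$\bullet$ At higher order, a tangential calculus for Hessians in $L^p_\mu$ was introduced in \cite{BF}, and the isomorphic theory of $C^k$ and its dual is surveyed in \cite{PW}. The theorem of De Philippis and Rindler \cite{DR} restricts the singular part of a measure which solves a linear PDE of any order.

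\medskip
The first two assertions of \cite[Theorem 4.2]{BBD} are correct, but \eqref{additive} is not.

\begin{example}\label{counter}
Let $N\ge2$, let $\mu$ be the normalized length measure on $\Omega\cap\R e_1$, and let $f=-\operatorname{div}((e_1+e_2)\mu)$. Then $f_\rT=-\operatorname{div}(e_1\mu)$ and $f_\rN=-\operatorname{div}(e_2\mu)$. Linear test functions show that $\W_1(-\operatorname{div}(e\mu))=|e|$ for every constant vector $e$. The two sides of \eqref{additive} are therefore $\sqrt2$ and $2$.
\end{example}

Our main result, Theorem \ref{main}, gives the distance formula and the decomposition for every order and every norm. For the Euclidean norm it replaces \eqref{additive} by
$$\sqrt{\W_k(f_\rT)^2+\W_k(f_\rN)^2}\ \le\ \W_k(f)\ \le\ \W_k(f_\rT)+\W_k(f_\rN),$$
and shows that for $N\ge2$ there is no other relation between these three numbers. It also computes the least norm $\Lambda_k$ of a projection onto $\X_k^\sharp$, either from $\X_k$ or from the bidual of $\X_k^\sharp$. For the Zolotarev norm,
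$$c_kN^{(k-1)/2}\le\Lambda_k\le N^{(k-1)/2},$$
and $\Lambda_k=1$ exactly when $k=1$, $N=1$ or $k=N=2$. Thus the dimension-free projections of \cite{BBD,CKK} are peculiar to the first order, and the Hilbert space theorem of \cite{CK} fails at every higher order (Corollary \ref{hilbert}).

The decomposition itself is a short consequence of the definitions. The main work is to find which subspaces of $S_k$ are tangent spaces to a measure. For $k=1$ all of them are, as flat measures show, but for $k\ge2$ this is no longer so. Viewing tensors as polynomials, we prove that the tangent spaces of all orders form an ideal. The ideal of any nonempty set of real directions occurs, and so does any proper homogeneous ideal after adding variables (Theorem \ref{realize}). In particular, ideal membership is the only rule for deducing one tangent direction from others that is valid in all dimensions.

The paper is arranged as follows. Section 2 adapts the duality and the tangential calculus of \cite{BCJ,BBD} to order $k$. Section 3 studies the tangent ideal and constructs measures with prescribed tangent spaces. Section 4 contains the decomposition and the estimates on projections.

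\section{Preliminaries on duality and tangential measures}

We identify $p\in S_k$ with the form $p(\zeta)=p\cdot\zeta^{\otimes k}$, so that $p\cdot D^ku=p(\partial)u$. For $Z\subset\R^N$, let $I_k(Z)$ be the space of forms of degree $k$ vanishing on $Z$, and let $I(Z)=\bigoplus_{k\ge1}I_k(Z)$. Orthogonality always refers to the Euclidean product, so that
$$I_k(Z)^\perp=\spn\{\xi^{\otimes k}:\xi\in Z\}.$$
Test functions belong to $C^\infty(\R^N)$, and $\|u\|_{C^j}:=\max_{i\le j}\max_\Omega|D^iu|$. The letter $\mu$ denotes a finite positive measure on $\Omega$.

\subsection{The closure of the measures}
Let $\M_k$ be the space of $S_k$-valued measures on $\Omega$, normed by $\|v\mu\|=\int\|v\|\,d\mu$. Put $\Div_k=(-\operatorname{div})^k$, that is,
$$\langle\Div_k\nu,u\rangle=\int D^ku\cdot d\nu .$$
The Hahn-Banach and Riesz theorems, applied to the functional $D^ku\mapsto\langle f,u\rangle$, give
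\begin{equation}\label{dual}
\W_k(f)=\min\{\|\nu\|:\ \nu\in\M_k,\ \Div_k\nu=f\}\qquad(f\in\X_k).
\end{equation}
Hence $\X_k$ is a quotient of $\M_k$, and a Banach space. Its elements annihilate the polynomials of degree less than $k$. Subtracting from $u$ a Taylor polynomial, we may therefore restrict \eqref{defW} to functions with $\|u\|_{C^k}\le C$.

Fix a probability density $\rho\in C_c^\infty(\operatorname{int}\Omega)$. For $0<t<1$ set
$$R_tu(x)=\int u((1-t)x+ty)\rho(y)\,dy,\qquad\langle f_t,u\rangle=\langle f,R_tu\rangle .$$
By convexity, $\|R_tu\|_{C^k}\le\|u\|_{C^k}$ and $\|R_tu-u\|_{C^{k-1}}\le Ct\|u\|_{C^k}$. If $\nu$ is optimal in \eqref{dual}, then $f_t=\Div_k(w_t\Leb)$ with
$$w_t(z)=(1-t)^kt^{-N}\int\rho\Big(\frac{z-(1-t)x}{t}\Big)d\nu(x).$$
This field is smooth and compactly supported in $\operatorname{int}\Omega$. So $f_t$ is a smooth function, $f_t\in\X_k^\sharp$, and
\begin{equation}\label{smooth}
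\W_k(f_t)\le\|w_t\Leb\|\le\W_k(f).
\end{equation}

We call a sequence $(u_n)$ \emph{$k$-null} if $\sup_n\|u_n\|_{C^k}<\infty$ and $\|u_n\|_{C^{k-1}}\to0$.

\begin{prop}\label{sharp}
For $f\in\X_k$ the following are equivalent:
\begin{enumerate}
\item[(a)] $f\in\X_k^\sharp$;
\item[(b)] $\langle f,u_n\rangle\to0$ for every $k$-null sequence;
\item[(c)] $\W_k(f-f_t)\to0$ as $t\to0$;
\item[(d)] $f=\Div_k(w\Leb)$ for some $w\in L^1(\Omega;S_k)$.
\end{enumerate}
\end{prop}

\begin{proof}
Property (b) holds for measures and passes to $\W_k$-limits, so (a) implies (b). If (c) fails, there are $t_n\to0$ and $u_n$ bounded in $C^k$ with $\langle f,u_n-R_{t_n}u_n\rangle\ge\varepsilon>0$. The sequence $u_n-R_{t_n}u_n$ is $k$-null, so (b) fails. Clearly (c) implies (a).

If $f\in\X_k^\sharp$, choose $t$ with $\W_k(f-f_t)\le\W_k(f)/2$, repeat with $f-f_t$ in place of $f$, and so on. By \eqref{smooth} the resulting fields are summable in $L^1$, which gives (d). Finally (d) implies (a), since $w$ is an $L^1$-limit of smooth fields compactly supported in $\operatorname{int}\Omega$.
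\end{proof}

\subsection{Tangent spaces of order $k$}
\begin{definition}
A measure $\nu\in\M_k$ is \emph{tangential} if $\Div_k\nu\in\X_k^\sharp$.
\end{definition}

This notion does not depend on the norm of $S_k$. Tangential measures form a closed subspace of $\M_k$ which contains the kernel of $\Div_k$.

\begin{prop}\label{bundle}
For every $\mu$ there is a measurable field of subspaces $\T^k_\mu(x)\subset S_k$, unique up to a $\mu$-null set, such that for $v\in L^1_\mu(\Omega;S_k)$
$$v\mu\text{ is tangential}\iff v(x)\in\T^k_\mu(x)\quad\mu\text{-a.e.}$$
If $\mu'\ll\mu$, then $\T^k_{\mu'}=\T^k_\mu$ $\mu'$-a.e.
\end{prop}

\begin{proof}
Let $V$ be the closed subspace of those $v$ for which $v\mu$ is tangential. If $\varphi$ is smooth and $(u_n)$ is $k$-null, then $(\varphi u_n)$ is $k$-null and $D^k(\varphi u_n)-\varphi D^ku_n\to0$ uniformly on $\Omega$. By Proposition \ref{sharp}, $\varphi V\subset V$. By approximation the same holds for every bounded Borel $\varphi$.

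Take $(v_i)$ dense in $V$ and set $\T^k_\mu(x)=\spn\{v_i(x)\}$. Every element of $V$ is a section of this field. If $\psi\in L^\infty_\mu$ annihilates $V$, then $\psi\cdot v_i=0$ a.e.\ for all $i$, so $\psi$ annihilates all integrable sections. Hence these sections belong to $V$. Uniqueness holds because a measurable field of subspaces is determined by its sections. The last claim follows by writing $v\mu'=v\frac{d\mu'}{d\mu}\mu$.
\end{proof}

We refer to the last claim as \emph{locality}. Put $\N^k_\mu=(\T^k_\mu)^\perp$, and call $v\mu$ \emph{normal} if $v\in\N^k_\mu$ a.e. By locality, pointwise orthogonal projection gives a unique and linear splitting $\nu=\nu_\rT+\nu_\rN$ of each $\nu\in\M_k$ into a tangential and a normal measure. For $k=1$ these are the notions of \cite{BBD}, by Proposition 3.4 there.

\begin{lemma}\label{test}
If $(u_n)$ is $k$-null and $D^ku_n\to q\in S_k$ $\mu$-a.e., then $q\in\N^k_\mu$ $\mu$-a.e.
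\end{lemma}

\begin{proof}
Let $v(x)$ be the orthogonal projection of $q$ on $\T^k_\mu(x)$. By dominated convergence and Proposition \ref{sharp}, $\int|v|^2d\mu=\lim\int v\cdot D^ku_n\,d\mu=0$.
\end{proof}

\begin{example}\label{flat}
Let $V\subset\R^N$ be a linear subspace and let $\mu$ be the Lebesgue measure of $V$ restricted to $\Omega$ (so $\mu=\delta_0$ if $V=\{0\}$). Then $\T^k_\mu=I_k(V^\perp)$. Indeed, $I_k(V^\perp)$ is spanned by forms $p=(e\cdot\zeta)p'(\zeta)$ with $e\in V$. An integration by parts along $e$ and Proposition \ref{sharp}(b) show that $\varphi p\mu$ is tangential for $\varphi\in C_c^\infty(\operatorname{int}\Omega)$. Conversely, for $\xi\in V^\perp$ apply Lemma \ref{test} to $u_n=n^{-k}h(n\xi\cdot x)$, where $h\in C_c^\infty(\R)$ and $h^{(k)}(0)=1$. This gives $\xi^{\otimes k}\in\N^k_\mu$.
\end{example}

\section{The tangent ideal of a measure}

\subsection{Necessary conditions}
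We collect the tangent spaces of all orders in
$$\I_\mu(x):=\bigoplus_{k\ge1}\T^k_\mu(x)\subset\R[\zeta_1,\dots,\zeta_N],$$
and write $\mu=\mu^a+\mu^s$ for the Lebesgue decomposition of $\mu$.

\begin{prop}\label{ideal}
For $\mu$-a.e.\ $x$, $\I_\mu(x)$ is an ideal. For $\mu^a$-a.e.\ $x$ it contains all forms of positive degree. For $\mu^s$-a.e.\ $x$ its elements have a common zero on $\sph$.
\end{prop}

\begin{proof}
We have $(\zeta_iv)\cdot D^{k+1}u=v\cdot D^k\partial_iu$, and $\partial_i$ maps $(k+1)$-null sequences to $k$-null ones. So $\zeta_iv\mu$ is tangential whenever $v\mu$ is. This proves the first claim. The second follows from Example \ref{flat} and locality.

For the third we use the following case of \cite[Theorem 1.1]{DR}. If $\sigma=(\sigma_1,\dots,\sigma_n)$ and $\Div_k\sigma_i=0$ in $\R^N$ for all $i$, then for $|\sigma|^s$-a.e.\ $x$ the forms $\frac{d\sigma_i}{d|\sigma|}(x)$ have a common zero on $\sph$.

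Let $v_1(x),\dots,v_n(x)$ be the orthogonal projections on $\T^k_\mu(x)$ of a basis of $S_k$. By Proposition \ref{sharp}(d) there are $w_i\in L^1$ such that $\sigma_i=v_i\mu^s-w_i\Leb$ satisfies $\Div_k\sigma_i=0$. Hence the common zero set of $\T^k_\mu(x)$ on $\sph$ is nonempty for $\mu^s$-a.e.\ $x$; this is trivial where all the $v_i$ vanish. By the ideal property these compact sets decrease with $k$, so they have a common point.
\end{proof}

\subsection{Measures with prescribed tangent spaces}
The measures below are lacunary products, in the manner of Riesz products. Each factor concentrates the mass near a family of parallel hyperplanes.

\begin{prop}\label{construct}
Let $Z_1,Z_2,\dots$ be nonempty subsets of $\R^N\setminus\{0\}$. There is $\mu\ne0$ such that, for all $k\ge1$ and $p,q\in S_k$:
\begin{enumerate}
\item[(a)] if $\sum_n\dist(p,I_k(Z_n))<\infty$, then $p\in\T^k_\mu$ $\mu$-a.e.;
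\item[(b)] if $\liminf_n\dist(q,I_k(Z_n)^\perp)=0$, then $q\in\N^k_\mu$ $\mu$-a.e.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the directions.} We may assume that $Z_n\subset\sph$. We may also replace $Z_n$ by a finite subset with the same $I_k$ for $k\le n$. Choose an integer $M_n\ge1$ such that, for $k\le n$, each $q\in I_k(Z_n)^\perp$ can be written as
\begin{equation}\label{coeff}
q=\sum_{\xi\in Z_n}a_\xi\,\xi^{\otimes k},\qquad\sum_{\xi\in Z_n}|a_\xi|\le M_n|q|.
\end{equation}
Form a sequence $\xi_1,\xi_2,\dots$ by running $M_1$ times through $Z_1$, then $M_2$ times through $Z_2$, and so on. Let $B_n$ be the block of indices devoted to $Z_n$; note that $j\ge n$ for $j\in B_n$. The repetitions will keep the test functions of Step 4 bounded in $C^k$, however large the $a_\xi$ are.

\emph{Step 2: the measure.} Choose smooth $1$-periodic functions $g_j\ge0$ and $0\le\psi_j\le1$ such that $g_j$ has mean $1$, $\psi_j$ has mean $\bar\psi_j\le2^{-j-1}$, and $\psi_j=1$ on $\spt g_j$. Starting from $\rho_0=\rho$ and $\chi_0=1$, set
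$$\rho_j(x)=\rho_{j-1}(x)\,g_j(\xi_j\cdot x/r_j),\qquad\chi_j(x)=\chi_{j-1}(x)\,\psi_j(\xi_j\cdot x/r_j).$$
We claim that $r_j>0$ can be chosen inductively so that, for all $u$ and all $k\le j$,
\begin{gather}
\Big|\int(\rho_j-\rho_{j-1})u\,dx\Big|\le2^{-j-1}\|u\|_{C^1},\label{c1}\\
\Big|\int(\rho_j-\rho_{j-1})\,p(\partial)u\,dx\Big|\le2^{-j}|p|\,\|u\|_{C^k}\quad\text{for }p\in I_k(\{\xi_j\}),\label{c2}
\end{gather}
and so that there are smooth functions $w_{j,k}$ with
\begin{equation}\label{c3}
\|w_{j,k}\|_{C^{k-1}}\le2^{-j},\qquad\max_\Omega|D^kw_{j,k}-\chi_j\xi_j^{\otimes k}|\le2^{-j}.
\end{equation}

Let $G$ be a periodic primitive of $g_j-1$. For $a\in C_c^\infty(\R^N)$,
\begin{equation}\label{ibp}
\int(g_j-1)(\xi_j\cdot x/r_j)\,a\,dx=-r_j\int G(\xi_j\cdot x/r_j)\,\partial_{\xi_j}a\,dx .
\end{equation}
With $a=\rho_{j-1}u$ this gives \eqref{c1} for small $r_j$. The space $I_k(\{\xi_j\})$ has a basis of forms $p=(e\cdot\zeta)p'(\zeta)$ with $e\perp\xi_j$. For such a form, integrate by parts along $e$, which does not differentiate the oscillating factor. Then apply \eqref{ibp} with $a=\partial_e\rho_{j-1}\,p'(\partial)u$. The integral in \eqref{c2} is thus $O(r_j)\|u\|_{C^k}$, as required.

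For \eqref{c3}, take a periodic $\Psi$ with $\Psi^{(k)}=\psi_j-\bar\psi_j$ and set $w_{j,k}=r_j^k\chi_{j-1}\Psi(\xi_j\cdot x/r_j)$. Then $\|w_{j,k}\|_{C^{k-1}}=O(r_j)$ and
$$D^kw_{j,k}=(\chi_j-\bar\psi_j\chi_{j-1})\xi_j^{\otimes k}+O(r_j).$$
This proves the claim.

By \eqref{c1}, the measures $\rho_j\Leb$ have masses in $[\frac12,\frac32]$ and converge weakly* to some $\mu\neq0$. Their supports decrease, and $\chi_j=1$ on $\spt\rho_j$. Hence every $\chi_j$ equals $1$ on $\spt\mu$.

\emph{Step 3: proof of} (a). For $j\in B_n$ let $p_j$ be the orthogonal projection of $p$ on $I_k(Z_n)$. Then $p_j(\xi_j)=0$, $p_j\to p$ and $\sum_j|p_j-p_{j-1}|<\infty$. We write
$$\rho_jp_j-\rho_{j-1}p_{j-1}=(\rho_j-\rho_{j-1})p_j+\rho_{j-1}(p_j-p_{j-1})$$
and sum over $j>l\ge k$. By \eqref{c2},
$$\big|\langle\Div_k(p\mu-p_l\rho_l\Leb),u\rangle\big|\le\sum_{j>l}\big(2^{-j}|p|+\tfrac32|p_j-p_{j-1}|\big)\|u\|_{C^k}.$$
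So $\Div_k(p\mu)$ is a $\W_k$-limit of smooth functions, and $p\mu$ is tangential.

\emph{Step 4: proof of} (b). Assume $|q|\le1$. For $n\ge k$ let $q_n$ be the orthogonal projection of $q$ on $I_k(Z_n)^\perp$, so that $q_n\to q$ along a subsequence. Expand $q_n$ as in \eqref{coeff} and put $c_j=a_{\xi_j}/M_n$ for $j\in B_n$. Then $|c_j|\le1$ and
$$\sum_{j\in B_n}c_j\xi_j^{\otimes k}=q_n .$$
Every partial sum has Euclidean norm at most $2$. Indeed, the completed runs through $Z_n$ contribute $\theta q_n$ with $0\le\theta\le1$, and the unfinished run contributes at most $\sum_\xi|a_\xi|/M_n\le1$. Since $1\ge\chi_j\ge\chi_{j+1}\ge0$, Abel summation gives
$$\Big|\sum_{j\in B_n}c_j\chi_j(x)\xi_j^{\otimes k}\Big|\le2\qquad\text{for all }x .$$
Let $u_n=\sum_{j\in B_n}c_jw_{j,k}$. By \eqref{c3}, $(u_n)$ is $k$-null and $|D^ku_n-q_n|\le2^{1-n}$ on $\spt\mu$. Lemma \ref{test}, applied along the subsequence, concludes the proof.
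\end{proof}

\begin{theorem}\label{realize}
Let $J\subset\R[\zeta_1,\dots,\zeta_N]$ be an ideal of one of the following kinds:
\begin{enumerate}
\item[(i)] $J=I(Z)$ for a nonempty set $Z\subset\sph$;
\item[(ii)] $J$ is generated by $m$ forms of positive degree in $\zeta_1,\dots,\zeta_d$, where $d+m<N$.
\end{enumerate}
Then there is a probability measure $\mu$ on $\Omega$ with $\I_\mu(x)=J$ for $\mu$-a.e.\ $x$.
\end{theorem}

\begin{proof}
For (i), take $Z_n=Z$ in Proposition \ref{construct} and normalize.

For (ii) we use steep graphs, as in the deformation to the normal cone of algebraic geometry \cite[Chapter 5]{F}. Write $\zeta=(\eta,s,y)\in\R^d\times\R\times\R^l$, with $l\ge m$. Let $p_1,\dots,p_m$ be the generators, of degrees $k_1,\dots,k_m$, and let $J_0$ be the ideal they generate in $\R[\eta]$. Put $F=(p_1,\dots,p_m,0,\dots,0):\R^d\to\R^l$.

Choose a sequence $(a^n)$ which visits each point of $\mathbb Z^l$ infinitely often, and $t_n>0$ with $\sum t_n(1+|a^n|)<\infty$. Let $\mu$ be given by Proposition \ref{construct} for
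$$Z_n=\big\{(\eta,\,1,\,a^n+F(\eta)/t_n):\ \eta\in\R^d\big\}.$$
The form $p_i(\eta)-t_ns^{k_i-1}(y_i-a^n_is)$ vanishes on $Z_n$. By (a), $p_i\in\I_\mu$ a.e., and Proposition \ref{ideal} gives $J\subset\I_\mu$ a.e.

Conversely, fix $k$, and for $a\in\mathbb Z^l$ let $H_a=\{h\in S_k:h(\cdot,1,a)\in J_0\}$. If $a^n=a$ and $h\in I_k(Z_n)$, then
$$h(\eta,1,a)=h(\eta,1,a)-h(\eta,1,a+F(\eta)/t_n)\in J_0 .$$
Thus $H_a^\perp\subset I_k(Z_n)^\perp$ for infinitely many $n$. By (b), $\T^k_\mu\subset\bigcap_aH_a$ a.e.

Let $h=\sum_\gamma h_\gamma(\eta,s)y^\gamma$ belong to this intersection. The polynomial $a\mapsto h(\cdot,1,a)$, with values in $\R[\eta]/J_0$, vanishes on $\mathbb Z^l$. So $h_\gamma(\cdot,1)\in J_0$ for every $\gamma$. The homogeneous components of $h_\gamma(\cdot,1)$ then lie in $J_0$, and they are the coefficients of the powers of $s$ in $h_\gamma$. Hence $h\in J$.
\end{proof}

\begin{remark}
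Let $p_1,\dots,p_m,q$ be forms of positive degree in $d$ variables, and let $N>d+m$. By Proposition \ref{ideal} and Theorem \ref{realize}, the implication
$$p_i(\partial)\mu\in\X^\sharp_{\deg p_i}\ \text{ for all }i\quad\Longrightarrow\quad q(\partial)\mu\in\X^\sharp_{\deg q}$$
holds for every $\mu$ if and only if $q\in(p_1,\dots,p_m)$. For instance, $J=(\zeta_1^k)$ gives a measure in $\R^3$ whose tangent spaces of order less than $k$ are trivial, like those of a Dirac mass, although $\partial_1^k\mu\in\X_k^\sharp$. So the tangent space of order $k$ is not determined by those of lower order. We do not have a complete list of the ideals which occur in a fixed dimension.
\end{remark}

\section{The decomposition of $\X_k$ and the projections onto $\X_k^\sharp$}

For a subspace $T\subset S_k$, let $\lambda(T)$ be the least norm of a projection of $(S_k,\|\cdot\|)$ onto $T$. We set
$$\Lambda_k:=\sup_\mu\ \esssup_x\ \lambda\big(\T^k_\mu(x)\big),$$
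where the essential supremum is taken with respect to $\mu$. Orthogonal projections show that $\Lambda_k<\infty$, and Lebesgue measure shows that $\Lambda_k\ge1$.

Three lemmas precede the main theorem. The first localizes an arbitrary projection; for $k=1$ compare \cite[Theorem D]{CK}. The idea of extracting the diagonal part of a kernel goes back to Kalton \cite{K}.

\begin{lemma}\label{local}
If $P$ is a bounded projection of $\X_k$ onto $\X_k^\sharp$, then $\|P\|\ge\Lambda_k$.
\end{lemma}

\begin{proof}
For an $S_k$-valued measure $\Gamma(dx,dy)$ on $\Omega\times\Omega$ and a bounded Borel function $g$, let $\Gamma_g$ and $\Gamma^\Delta$ be the second marginals of $g(x)\Gamma$ and of $1_{\{x=y\}}\Gamma$. We need two facts.

\smallskip
(A) \emph{If every $\Gamma_g$ is tangential, so is $\Gamma^\Delta$.} For a finite Borel partition $\{A\}$ of $\Omega$ of mesh $\varepsilon$, the measure $\sum_A1_A\Gamma_{1_A}$ is tangential. Its distance from $\Gamma^\Delta$ is at most the variation of $\Gamma$ on $\{0<|x-y|\le\varepsilon\}$, which tends to $0$ with $\varepsilon$.

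\smallskip
(B) \emph{If $\Div_k\Gamma_g=0$ for every $g$, then $\Gamma^\Delta=0$.} The identity $\int D_y^k\Phi\cdot d\Gamma=0$ holds for polynomials $\Phi(x,y)$, and so for all smooth $\Phi$. Take $\Phi=g(x)\varepsilon^k\varphi((y-x)/\varepsilon)$, with $g$ smooth, $\varphi\in C_c^\infty$ and $D^k\varphi(0)=q$ arbitrary. Letting $\varepsilon\to0$ gives $\int g\,q\cdot d\Gamma^\Delta=0$.

\smallskip
Fix $\mu$ and $p\in S_k$. For each set $A$ of a finite partition with $\mu(A)>0$, use \eqref{dual} to choose $\nu_A$ with
$$\Div_k\nu_A=P\Div_k(1_Ap\mu),\qquad\|\nu_A\|\le\|P\|\,\|p\|\,\mu(A).$$
The measure $\Gamma=\sum_A\mu(A)^{-1}(1_A\mu)\otimes\nu_A$ satisfies $\Div_k\Gamma_g=P\Div_k(\bar gp\mu)$, where $\bar g$ is obtained by averaging $g$ on each $A$. Let $\Gamma(p)$ be a weak* limit of such measures as the mesh tends to $0$. The first marginal of its variation is at most $\|P\|\,\|p\|\,\mu$, and
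\begin{equation}\label{kernel}
\Div_k\Gamma(p)_g=P\Div_k(gp\mu)
\end{equation}
for continuous $g$. By density in $L^1_\mu$, \eqref{kernel} holds for bounded Borel $g$.

It follows that $\Gamma(p)^\Delta=(Qp)\mu$ for a function $Qp$ with $\|Qp\|\le\|P\|\,\|p\|$ a.e. By (A), $Qp$ is a section of $\T^k_\mu$. By (B) and \eqref{kernel}, it depends linearly on $p$. Using a basis and a countable dense subset of $S_k$, we obtain for a.e.\ $x$ a linear map $Q(x):S_k\to\T^k_\mu(x)$ of norm at most $\|P\|$.

Let $v=\sum_iv_ib_i$ be a bounded section of $\T^k_\mu$, written in a basis $(b_i)$ of $S_k$. The measure $\Gamma=\sum_iv_i(x)\Gamma(b_i)-(\mathrm{id},\mathrm{id})_\sharp(v\mu)$ satisfies
$$\Div_k\Gamma_g=P\Div_k(gv\mu)-\Div_k(gv\mu)=0 .$$
By (B), $Q(x)v(x)=v(x)$ a.e. Finitely many such sections span $\T^k_\mu$, so $Q(x)$ is a projection onto $\T^k_\mu(x)$ for a.e.\ $x$.
\end{proof}

The next two lemmas concern the nuclear norm, whose unit ball is the convex hull of the tensors $\pm\eta^{\otimes k}$, $|\eta|=1$. By a theorem of Banach \cite{Ba}, $\|q\|_{\op}$ equals the norm of $q$ as a $k$-linear form. Fixing $k-1$ indices of $q$ and summing over them gives $|q|^2\le N^{k-1}\|q\|_{\op}^2$. Since also $\|q\|_{\op}\le|q|$, duality yields
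\begin{equation}\label{compare}
|p|\le\|p\|_\pi\le N^{(k-1)/2}|p| .
\end{equation}
We look for a large subspace on which the second inequality is sharp up to a constant. This is the phenomenon behind Kashin's theorem on random sections, but here the subspace must be cut out by point evaluations.

\begin{lemma}\label{random}
For each $k$ there is $c_k>0$ such that, for every $N\ge2$, some nonempty set $Z\subset\sph$ satisfies $\lambda(I_k(Z))\ge c_kN^{(k-1)/2}$ for the nuclear norm.
\end{lemma}

\begin{proof}
The constants $c,C>0$ depend only on $k$. Let $n=\dim S_k$ and $m=\lfloor n/2\rfloor$, so that $cN^k\le m\le N^k$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_m$ in $\R^N$ and independent random signs $\varepsilon_i$, and set $A=\sum_i\varepsilon_i\xi_i^{\otimes k}$.

For a unit vector $x$, the vector $\gamma=(\xi_i\cdot x)_i$ is standard Gaussian in $\R^m$, and $A(x)=\sum\varepsilon_i\gamma_i^k$. The function $\phi(\gamma)=(\sum\gamma_i^{2k})^{1/2k}$ is $1$-Lipschitz, with mean at most $Cm^{1/2k}\le C\sqrt N$. Gaussian concentration gives $\|\phi\|_{L^{kN}}\le C\sqrt N$. By Khintchine's inequality,
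$$\|A(x)\|_{L^N}\le\sqrt N\,\|\phi\|_{L^{kN}}^k\le CN^{(k+1)/2}.$$
Take a $\frac1{2k}$-net of $\sph$ with at most $(1+4k)^N$ points. The form $A$ is $k\|A\|_{\op}$-Lipschitz on $\sph$, so $\|A\|_{\op}$ is at most twice the maximum of $|A(x)|$ on the net. Bounding this maximum by the $\ell^N$ norm, we get $\E\|A\|_{\op}\le CN^{(k+1)/2}$.

Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT} now give
$$\E\sup_{\|p\|_\pi\le1}\Big|\frac1m\sum_{i}|p(\xi_i)|-\E|p(\xi_1)|\Big|\le\frac4m\,\E\|A\|_{\op}\le CN^{(1-k)/2}.$$
Moreover $\E|p(\xi_1)|\ge c|p|$. Indeed, the Gaussian $L^1$ and $L^2$ norms are equivalent on polynomials of degree at most $k$, with constants depending only on $k$ \cite[Chapter 5]{J}, and the Hermite component of degree $k$ of $p$ has $L^2$ norm $\sqrt{k!}\,|p|$. Hence, for some realization, the set $Z=\{\xi_i/|\xi_i|\}_{i\le m}$ satisfies
\begin{equation}\label{kashin}
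\|p\|_\pi\ge cN^{(k-1)/2}|p|\qquad\text{for all }p\in I_k(Z).
\end{equation}

Let $Q$ be any projection onto $I_k(Z)$. Its trace is at least $n-m\ge n/2$. The normalized monomials form an orthonormal basis of $S_k$, so one of them, $b$, satisfies $|Qb|\ge1/2$. Since $b$ involves at most $k$ variables, \eqref{compare} in those variables gives $\|b\|_\pi\le k^{(k-1)/2}$. It remains to apply \eqref{kashin} to $Qb$.
\end{proof}

\begin{lemma}\label{notone}
Let $N,k\ge2$ and $T=I_k(\{e_1\})$. For the nuclear norm, $\lambda(T)=1$ if and only if $N=k=2$.
\end{lemma}

\begin{proof}
The projections onto $T$ are the maps $Qp=p-p(e_1)z$ with $z(e_1)=1$. If $N=k=2$, take for $z$ the identity matrix. For $|\eta|=1$ the matrix $Q(\eta\otimes\eta)$ has eigenvalues $1-\eta_1^2$ and $-\eta_1^2$, hence nuclear norm $1$. So $\|Q\|=1$.

In the other cases suppose that $\|Q\|=1$. The inequality $Q(\eta^{\otimes k})\cdot h\le\|h\|_{\op}$ shows that
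\begin{equation}\label{sign}
z\cdot h\ge0\quad\text{if } h(\eta)=\|h\|_{\op}\text{ for some }\eta\in\sph\text{ with }\eta_1>0 .
\end{equation}

Let $k$ be even. Replacing $\eta$ by $-\eta$, or approximating $h$ by rotated copies, we may drop the condition $\eta_1>0$. Hence $z\cdot h=0$ whenever $h$ is \emph{balanced}, meaning that $\max_{\sph}h=-\min_{\sph}h$. Put
$$h_0=(\zeta_1^2-\zeta_2^2)|\zeta|^{k-2},\qquad
h_1=\begin{cases}\zeta_3^2|\zeta|^{k-2}&\text{if }N\ge3,\\ \zeta_1^2\zeta_2^2|\zeta|^{k-4}&\text{if }N=2,\ k\ge4.\end{cases}$$
Both $h_0$ and $h_0+h_1$ have range $[-1,1]$ on the sphere. So $z$ is orthogonal to all rotated copies of $h_1$, and by averaging to $|\zeta|^k$. Every form differs from a balanced one by a multiple of $|\zeta|^k$. Thus $z=0$, a contradiction.

Let $k\ge3$ be odd. Forms $h$ in $\zeta_1,\zeta_2$ correspond to trigonometric polynomials $H(\theta)=h(\cos\theta,\sin\theta)$ with odd frequencies at most $k$, and $\|h\|_{\op}=\max H$. Write $L(H)=z\cdot h$, so that $L(\cos^k\theta)=1$. By \eqref{sign}, $L(H)\ge0$ if $H$ has a maximum point with $\cos\theta>0$. Applying this to $-H=H(\cdot+\pi)$, we get $L(H)\le0$ if $H$ has a maximum point with $\cos\theta<0$.

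For odd $j\ge3$, $\cos j(\theta-\alpha)$ has maximum points of both kinds, so $L$ annihilates it. Letting $\alpha\to\pi/2$ from both sides in $\cos(\theta-\alpha)$ gives $L(\sin\theta)=0$. It follows that $L(\cos\theta)>0$. Now consider
$$H=\cos3\big(\theta-\tfrac{5\pi}{12}\big)+\varepsilon\cos\big(\theta-\tfrac{7\pi}{12}\big).$$
Among the three maximum points of the first term, the second term is largest at $5\pi/12$. For small $\varepsilon>0$ the maximum of $H$ is therefore attained near $5\pi/12$, where $\cos\theta>0$. But $L(H)=\varepsilon\cos(7\pi/12)L(\cos\theta)<0$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $k\ge1$, and let $S_k$ carry any norm $\|\cdot\|$.
\begin{enumerate}
\item[(i)] For every $f\in\X_k$ and every representation $f=\Div_k(v\mu)$,
$$\inf_{g\in\X_k^\sharp}\W_k(f-g)=\int\min_{p\in\T^k_\mu(x)}\|v(x)-p\|\,d\mu(x).$$
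\item[(ii)] There is a unique decomposition $f=f_\rT+f_\rN$ with $f_\rT\in\X_k^\sharp$ and $f_\rN=\Div_k\beta$ for a normal measure $\beta$. The measure $\beta$ is also unique.
\item[(iii)] For the Euclidean norm, $\W_k(f_\rN)=\|\beta\|$, the element $f_\rT$ is the only nearest point to $f$ in $\X_k^\sharp$, and
\begin{equation}\label{pyth}
\sqrt{\W_k(f_\rT)^2+\W_k(f_\rN)^2}\le\W_k(f)\le\W_k(f_\rT)+\W_k(f_\rN).
\end{equation}
If $N\ge2$, every triple of nonnegative numbers allowed by \eqref{pyth} occurs.
\item[(iv)] The least norm of a projection of $\X_k$ onto $\X_k^\sharp$ is $\Lambda_k$. So is the least norm of a projection of $(\X_k^\sharp)^{**}$ onto $\X_k^\sharp$. Both are attained.
\item[(v)] For the Zolotarev norm,
$$c_kN^{(k-1)/2}\le\Lambda_k\le N^{(k-1)/2},$$
where $c_k>0$ depends only on $k$. Moreover, $\Lambda_k=1$ if and only if $k=1$, $N=1$ or $k=N=2$.
\end{enumerate}
\end{theorem}

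\begin{proof}
(i) By \eqref{dual}, the left-hand side is the infimum of $\|v\mu-\tau\|$ over tangential measures $\tau$. Taking densities with respect to $\mu+|\tau|$ and using locality, we see that this is at least the right-hand side. For the converse, let $(s_i)$ be dense in $S_k$, and let $w_i(x)$ be the orthogonal projection of $s_i$ on $\T^k_\mu(x)$. Take $\tau=w\mu$, where $w(x)$ is the first $w_i(x)$ which realizes the minimum up to $\varepsilon$.

(ii) If $f=\Div_k\nu$, take $f_\rT=\Div_k\nu_\rT$ and $\beta=\nu_\rN$. The difference of two admissible measures $\beta$ is both normal and tangential, hence zero.

(iii) By (i), $\|\beta\|\le\W_k(f_\rN)$, and \eqref{dual} gives equality. Let $\nu=v\mu$ be optimal for $f$ in \eqref{dual}. Then $\nu_\rN=\beta$ and $\Div_k\nu_\rT=f_\rT$. By Minkowski's inequality,
$$\W_k(f)=\int\sqrt{|v_\rT|^2+|v_\rN|^2}\,d\mu\ge\sqrt{\|\nu_\rT\|^2+\|\beta\|^2}.$$
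This gives the first inequality in \eqref{pyth}, and the second is the triangle inequality. Applying the first to $f-g$, with $g\in\X_k^\sharp$, shows that $f_\rT$ is the only nearest point.

Let $N\ge2$ and $a,b\ge0$, and take $\mu$ as in Example \ref{counter}. For $0\le\theta\le1$ set
$$\nu^\theta=a\,e_1^{\otimes k}\mu+\theta b\,e_2^{\otimes k}\mu+(1-\theta)b\,e_1^{\otimes k}\delta_0,\qquad f^\theta=\Div_k\nu^\theta.$$
By Example \ref{flat}, the first term is tangential and the other two are normal. Testing with polynomials of degree $k$ gives $|\nu(\Omega)|\le\W_k(\Div_k\nu)\le\|\nu\|$ for every $\nu$. Hence $\W_k(f^\theta_\rT)=a$ and $\W_k(f^\theta_\rN)=b$, while $\W_k(f^\theta)$ moves continuously from $a+b$ to $\sqrt{a^2+b^2}$.

(iv) As in \cite{BG2}, we select projections measurably. The pairs $(T,Q)$, where $Q$ is a projection onto $T$ with $\|Q\|\le\Lambda_k$, form a compact metric space. So the map $(T,Q)\mapsto T$ has a Borel section $T\mapsto Q_T$ on its image. By locality,
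$$v\mu\longmapsto\big(Q_{\T^k_\mu(x)}v(x)\big)\mu$$
is a well defined linear projection of $\M_k$ onto the tangential measures, of norm at most $\Lambda_k$. It fixes the kernel of $\Div_k$. By \eqref{dual} it induces a projection of $\X_k$ onto $\X_k^\sharp$ of norm at most $\Lambda_k$, which is minimal by Lemma \ref{local}.

Write $Y=\X_k^\sharp$. Each test function $u$ defines an element of $Y^*$ of norm at most $\max_\Omega\|D^ku\|_*$, so restriction to test functions is a contraction $Y^{**}\to\X_k$. Conversely, by \eqref{smooth}, the weak* limit of $f_{1/n}$ along a free ultrafilter defines a linear contraction $\X_k\to Y^{**}$. Both maps are the identity on $Y$, the second by Proposition \ref{sharp}(c). Composing with them transfers projections in either direction without increasing the norm.

(v) By \eqref{compare}, orthogonal projections have norm at most $N^{(k-1)/2}$ on $(S_k,\|\cdot\|_\pi)$. This proves the upper bound and settles the cases $k=1$ and $N=1$. The lower bound follows from Lemma \ref{random} and Theorem \ref{realize}(i).

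If $N,k\ge2$ and $(N,k)\ne(2,2)$, then $\Lambda_k>1$ by Lemma \ref{notone} and Example \ref{flat} with $V=e_1^\perp$. Finally let $N=k=2$, so that $\dim S_2=3$. Subspaces of dimension $0$, $1$ or $3$ have $\lambda\le1$, by Hahn-Banach in the case of dimension $1$. By Proposition \ref{ideal}, almost every tangent space of dimension $2$ is $I_2(\{\xi\})$ for a unit vector $\xi$. After a rotation, Lemma \ref{notone} gives $\lambda=1$.
\end{proof}

We end with a consequence in infinite dimension. Let $B^N$ be the closed unit ball of $\R^N\subset\ell_2$, and use the Zolotarev norm. For $N\le M$, push-forward by the inclusion $B^N\to B^M$ and push-forward by the orthogonal projection $B^M\to B^N$ are contractions which preserve measures. So $\X_k^\sharp(B^N)$ is isometrically a $1$-complemented subspace of $\X_k^\sharp(B^M)$. Let $\X_k^\sharp(B^\infty)$ be the completion of the union of these spaces. For $k=1$ it is the Lipschitz-free space over the unit ball of $\ell_2$, which is $1$-complemented in its bidual by \cite[Theorem C]{CK}.

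\begin{corollary}\label{hilbert}
For $k\ge2$, the space $\X_k^\sharp(B^\infty)$ is not complemented in its bidual.
\end{corollary}

\begin{proof}
Let $\iota_N$ be the inclusion of $\X_k^\sharp(B^N)$ in $\X_k^\sharp(B^\infty)$, and let $\pi_N$ be the contractive projection onto it. If $P$ were a bounded projection from the bidual, then $\pi_NP\iota_N^{**}$ would project $\X_k^\sharp(B^N)^{**}$ onto $\X_k^\sharp(B^N)$. Theorem \ref{main} would give $\|P\|\ge c_kN^{(k-1)/2}$ for every $N$.
\end{proof}

\end{document}
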